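# Projected iterated Tikhonov in general form and the averaging of the regularization matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**
Projected iterated Tikhonov (PIT) regularization applies a regularization matrix $L$ in a Golub–Kahan subspace that is built without reference to $L$. This paper asks how much of $L$ survives the projection. For centered Gaussian data and any coefficient matrix, we bound the amount by which a vector in the subspace can improve on the best fixed spectral filter. We then consider deblurring problems with $N^d$ pixels, a fixed point spread function, a Gaussian image, white noise, and matrices that have locally Toeplitz symbols. Under a nondegeneracy condition, if the subspace dimension $p$ tends to infinity with $p=o(N)$, then PIT is asymptotically equal to unprojected iterated Tikhonov with an averaged penalty. The symbol of this penalty is an explicit weighted mean of the symbol of $L^TL$ over the level sets of the modulus of the transfer function. The range $p=o(N)$ is sharp in general. It extends to $p=o(N^d)$ for a class of periodic problems that includes spatial weights.

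**Keywords** Inverse problems · Tikhonov regularization · Golub–Kahan bidiagonalization · Locally Toeplitz sequences

## 1 Introduction

We are concerned with least-squares problems

$$\min_{x\in\mathbb R^n}\|Ax-b\|^2,\qquad b=Ax^\dagger+e,\tag{1}$$

in which $A$ is large and ill-conditioned, $x^\dagger$ is the desired solution, and the norm of the noise $e$ is about $\delta$. Here $\|\cdot\|$ stands for the Euclidean vector norm or the spectral matrix norm. Prior information about $x^\dagger$ is commonly encoded in a regularization matrix $L$. Iterated Tikhonov regularization [1, 2] then computes

$$x^{(k+1)}=x^{(k)}+(A^TA+\mu_kL^TL)^{-1}A^T(b-Ax^{(k)}),\qquad k=0,1,\dots,\tag{2}$$

with parameters $\mu_k>0$.

To avoid the large linear systems in (2), Buccini, Gazzola, Onisk, Pasha, and Reichel [3] restrict the iteration to the Golub–Kahan subspace

$$\mathcal V_p=\operatorname{span}\{A^Tb,(A^TA)A^Tb,\dots,(A^TA)^{p-1}A^Tb\}\tag{3}$$

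and select $\mu_k$ by a rule of Donatelli and Hanke [4]. This is the Golub–Kahan version of their Projected Iterated Tikhonov (PIT) method. The use of a subspace that does not depend on $L$ goes back to Hochstenbach and Reichel [5] and is examined numerically in [6]. In the experiments of [3], the reconstruction errors stabilize as $p$ grows. It is natural to ask whether the reconstructions stabilize at the result of (2) and, if not, which problem they solve.

The available theory does not decide this. The analysis in [3] concerns the reduced problem for a fixed $p$, and the recent analyses of Golub–Kahan–Tikhonov methods in [7, 8] concern $L=I$. It is understood that (3) may be poorly suited to a general $L$, and this has motivated subspaces built from both $A$ and $L$; see [9–11]. It is also classical that the vectors in (3) are polynomial spectral filters of the data [12], and such filters are used in [13] to approximate optimal ones. This fact alone does not limit what PIT can do. The polynomial depends on $b$ and $L$, and for generic problems of full column rank every vector is a polynomial filter of sufficiently high degree.

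Our aim is to answer the question for Gaussian data. Theorem 3 shows, for any $A$, that a vector in $\mathcal V_p$ can improve on the best fixed spectral filter by at most a multiple of $p(1+\log(n/p))$ in mean square. The multiple is determined by the covariances. Theorem 6 identifies the limit of PIT, including its parameters $\mu_k$, for the deblurring model of Section 2, in which $n=N^d$ and $1\ll p\ll N$. In the limit, the symbol $\ell$ of $L^TL$ is replaced by

$$\ell_\flat=\frac{\langle \ell\varphi\rangle}{\langle\varphi\rangle},\tag{4}$$

where $\varphi$ is the local power spectrum of the data, and $\langle\cdot\rangle$ averages over all positions and over all frequencies that the blur damps equally. In this range of $p$, PIT therefore approximates (2) if and only if $\ell=\ell_\flat$. Theorem 8 gives the smallest error attainable in $\mathcal V_p$ for the same model. We know of no earlier identification of this limit.

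Several of our tools are borrowed. The proof of Lemma 2 adapts truncation and covering arguments from nonparametric regression [14] and the offset-process idea of [15]. Our symbols are those of generalized locally Toeplitz sequences [16], and the averaging over position resembles the construction of T. Chan's circulant approximation [17]. Deterministic limits of Krylov iterations for large random problems, without a regularization matrix, are derived in [18].

Section 2 describes the method and the model, and Section 3 contains the analysis. Three examples are worked out in Section 4, and Section 5 concludes the paper.

## 2 The PIT method and the deblurring model

Let $P_p$ be the orthogonal projector onto $\mathcal V_p$. We assume exact arithmetic and allow breakdown, that is, $\dim\mathcal V_p<p$. Fix $\rho\in(0,\frac12)$ and $q\in(2\rho,1)$, and put $\tau=(1+2\rho)/(1-2\rho)$. Starting from $x^{(0)}=0$, define

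$$r^{(k)}=b-Ax^{(k)},\qquad \tau_k=\|r^{(k)}\|/\delta,\qquad q_k=\max\{q,\,2\rho+(1+\rho)/\tau_k\},$$

$$h^{(k)}(\mu)=\arg\min_{h\in\mathcal V_p}\ \|Ah-r^{(k)}\|^2+\mu\|Lh\|^2.\tag{5}$$

The next iterate is $x^{(k+1)}=x^{(k)}+h^{(k)}(\mu_k)$, where $\mu_k$ solves

$$\|r^{(k)}-Ah^{(k)}(\mu_k)\|=q_k\|r^{(k)}\|.\tag{6}$$

The output is $x^*=x^{(k_{\rm DP})}$, where $k_{\rm DP}$ is the first index with $\tau_k\le\tau$. This is [3, Algorithm 1] with zero initial vector, written without coordinates. Replacing $\mathcal V_p$ by $\mathbb R^n$ in (5) gives (2) with the same parameter rule. We call this the *unprojected iteration*.

As long as (6) is solvable, both iterations satisfy

$$\tau_{k+1}=\max\{q\tau_k,\ 2\rho\tau_k+1+\rho\}.\tag{7}$$

If $\tau_0>\tau$, this sequence decreases strictly to $(1+\rho)/(1-2\rho)<\tau$. Thus $0<q_k<1$ for all $k$, and $k_{\rm DP}$ is a finite nondecreasing function of $\tau_0$ alone. It is convenient to allow steps beyond $k_{\rm DP}$.

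We turn to the model. Let $n=N^d$ with $d\ge1$ fixed, let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, and put $\theta_j=2\pi j/N$ for $j\in\{0,\dots,N-1\}^d$. For functions $u,w$ on $\mathbb T$, let $D_N(u)=\operatorname{diag}(u(\theta_j))$, and let $C_N(w)$ be the $d$-level circulant matrix with eigenvalue $w(\theta_j)$ at the Fourier vector of frequency $\theta_j$. A point $(t,\xi)\in\Omega=\mathbb T\times\mathbb T$ represents a position and a frequency. Integrals over $\mathbb T$ and $\Omega$ use normalized Lebesgue measure. We write $|X|_N=n^{-1/2}\|X\|_F$.

A sequence of $n\times n$ matrices has the bounded *symbol* $s$, written $X_N\sim s$, if $\sup_N\|X_N\|<\infty$ and, for each $\varepsilon>0$, there are finitely many trigonometric polynomials $u_i,w_i$ such that

$$\Big\|s-\sum_iu_i(t)w_i(\xi)\Big\|_{L^2(\Omega)}\le\varepsilon,\qquad \limsup_{N\to\infty}\Big|X_N-\sum_iD_N(u_i)C_N(w_i)\Big|_N\le\varepsilon.\tag{8}$$

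Difference matrices with continuous variable coefficients are typical examples. The following rules are standard; cf. [16].

**Lemma 1** *Let $X_N\sim s$.*

*(a) Linear combinations, adjoints, and products of sequences with symbols have the corresponding linear combinations, conjugates, and products as symbols.*

*(b) $n^{-1}\operatorname{tr}X_N\to\int s$ and $|X_N|_N\to\|s\|_{L^2}$.*

*(c) If the $X_N$ are Hermitian with spectra in a compact interval $J$, then $s\in J$ a.e., and $f(X_N)\sim f(s)$ for every continuous $f$ on $J$.*

*Proof* For trigonometric polynomials, $D_N(u)$ and $C_N(w)$ commute up to $O(1/N)$ in norm, and $n^{-1}\operatorname{tr}D_N(u)C_N(w)=\int u\int w$ for large $N$. Both facts are checked on monomials. They give (a) and (b) for the finite sums in (8), and approximation gives the general case. For products, use $XY-X'Y'=(X-X')Y+X'(Y-Y')$ and choose the approximant $X'$ before $Y'$.

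In (c), the symbol is real by (a) and (b), and $\int f(s)^2\le\max_Jf^2$ for real polynomials $f$. Hence $s\in J$ a.e. The Weierstrass theorem completes the proof. □

We make the following assumptions and often omit the index $N$. The matrices in them are real and nonrandom.

**(A1)** The $n\times n$ matrices $A_N$ have bounded norms, and $\operatorname{rank}(A_N-C_N(\hat a))=O(N^{d-1})$. Here $\hat a$ is a trigonometric polynomial with real Fourier coefficients, and $a=|\hat a|$ is not constant.

**(A2)** $M_N=L_N^TL_N\sim\ell$ with $\ell>0$ a.e., and $A_N^TA_N+M_N\succeq\omega I$ for some fixed $\omega>0$.

**(A3)** The vectors $x^\dagger$ and $e$ are independent and centered Gaussian, with covariances $G_N\sim c$ and $\sigma^2I$, where $\sigma>0$ is fixed. Moreover, $\delta/\sqrt n\to\sigma$ in probability, and $\varphi=a^2c+\sigma^2$ satisfies $\int\varphi>\tau^2\sigma^2$.

Assumption (A1) covers a point spread function (PSF) of fixed finite support with periodic, zero, or reflexive boundary conditions. Assumption (A2) includes a uniform version of the usual condition that the null spaces of $A$ and $L$ intersect trivially. The inequality in (A3) says that, asymptotically, the zero vector does not satisfy the stopping criterion.

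Let $A=Q(A^TA)^{1/2}$ with $Q$ orthogonal. Replacing $(A,b)$ by $(Q^TA,Q^Tb)$ changes neither $\mathcal V_p$, nor the iterates, nor the distribution of the noise. Within the model we therefore take $A$ to be symmetric positive semidefinite. Then

$$\operatorname{rank}\big(A^2-C_N(a)^2\big)=O(N^{d-1}),\qquad A\sim a,\qquad \Sigma_N:=\mathbb E\,bb^T\sim\varphi .\tag{9}$$

Fix an upper bound $\Lambda$ for $a$ and all $\|A_N\|$. The function $a$ is Lipschitz continuous. Its distribution $\nu$ on $[0,\Lambda]$ is absolutely continuous, because the gradient of $a^2$ is nonzero a.e. In particular, $a>0$ a.e.

For a symbol $s$, let $\langle s\rangle$ be its conditional expectation on $\Omega$ given $a$. This is the function of $a$ that satisfies $\int\psi(a)\langle s\rangle=\int\psi(a)s$ for all bounded Borel functions $\psi$. The symbol $\ell_\flat$ in (4) is bounded and positive a.e., and it inherits from $\ell$ the bound $a^2+\ell_\flat\ge\omega$.

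We let $p=p_N\to\infty$ in one of two regimes:

**(R1)** $p=o(N)$.

**(R2)** $p=o(n)$, the blurring matrix is exactly circulant, so that $A=C_N(a)$, and $\ell$ and $c$ depend on $\xi$ only through $a(\xi)$.

## 3 Convergence analysis for growing subspaces

Our first two results do not use the deblurring model. Define

$$\Theta(p)=p\,(1+\log(n/p)).$$

For a real number $x$, let $[x]=x$ if $-3\le x<3$, and $[x]=0$ otherwise. The following lemma bounds a projection onto a subspace that may depend strongly on the vector being projected.

**Lemma 2** *Let $\beta,y\in\mathbb R^n$ be centered and jointly Gaussian, with $\mathbb E\beta_j^2\ge1$ for all $j$, $\|\operatorname{Cov}\beta\|\le\kappa$, and $\|\operatorname{Cov}y\|\le1$. Let $W\subset\mathbb R^n$ be a nonrandom subspace of dimension at most $p$, where $1\le p\le n$. Let $P$ be the orthogonal projector onto $\{(g_j\beta_j)_j:g\in W\}$. Then*

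$$\mathbb E\|Py\|^2\le2\Delta+522\,\kappa\,\Theta(p),\qquad \Delta=\sup_{g\in W}\sum_j[g_j]\,\Gamma_j,\quad \Gamma_j=\mathbb E\beta_jy_j .$$

*Proof* We start from

$$\|Py\|^2=\max_{g\in W}\sum_j\big(2g_j\beta_jy_j-g_j^2\beta_j^2\big).\tag{10}$$

Put $\varepsilon=1/\lceil n/p\rceil$. Given $g\in W$, let $\mathcal I=\{j:g_j\notin[-3,3)\}$. Set $\gamma_j=\varepsilon\lfloor g_j/\varepsilon\rfloor$ for $j\notin\mathcal I$, and $\gamma_j=0$ for $j\in\mathcal I$. For $j\in\mathcal I$,

$$2g_j\beta_jy_j-g_j^2\beta_j^2\le2y_j^2-\tfrac12g_j^2\beta_j^2\le2y_j^2-4\beta_j^2 .$$

The sum in (10) is therefore at most $Q_{\gamma,\mathcal I}+Z$, where

$$Q_{\gamma,\mathcal I}=\sum_j(2\gamma_j\beta_jy_j-\gamma_j^2\beta_j^2)+\sum_{j\in\mathcal I}(2y_j^2-4\beta_j^2),\qquad Z=\varepsilon\sum_j(2|\beta_jy_j|+6\beta_j^2).$$

Since $\varepsilon n\le p$ and $\kappa\ge1$, we have $\mathbb EZ\le8\kappa p$ and $\sum_j\gamma_j\Gamma_j\le\Delta+\kappa p$. Consequently,

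$$\mathbb E\|Py\|^2\le2\Delta+10\kappa p+\mathbb E\max_{\gamma,\mathcal I}\Big(Q_{\gamma,\mathcal I}-2\sum_j\gamma_j\Gamma_j\Big),\tag{11}$$

where the maximum is over the pairs that arise from some $g\in W$.

We count these pairs. A pair is determined by which of the inequalities $g_j\ge i\varepsilon$, with $i$ an integer and $|i|\le3/\varepsilon$, hold. There are $H\le13n^2/p$ such inequalities. In a space of dimension at most $p$, a family of $H$ half-spaces produces at most $\sum_{i\le p}\binom Hi$ membership patterns. The logarithm of the number of pairs is thus at most

$$p\,(1+\log(H/p))\le4\Theta(p).\tag{12}$$

Now fix a pair. Write $\beta=F\zeta$ and $y=Y\zeta$ with $\zeta$ standard Gaussian, $\|F\|^2\le\kappa$, and $\|Y\|\le1$. Let $D=\operatorname{diag}(\gamma)$, and let $J$ be the coordinate projector for $\mathcal I$. Then $Q_{\gamma,\mathcal I}=\zeta^TB\zeta$ with

$$B=F^TDY+Y^TDF-F^TD^2F+2Y^TJY-4F^TJF.$$

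Put $s_1=\|DF\|_F$ and $s_2=\|JF\|_F$. Using $\|JY\|_F^2\le|\mathcal I|\le s_2^2$, we obtain

$$\operatorname{tr}B\le2\sum_j\gamma_j\Gamma_j-s_1^2-s_2^2,\qquad\|B\|\le21\kappa,\qquad\|B\|_F^2\le\kappa(5s_1+6s_2)^2\le61\kappa(s_1^2+s_2^2).$$

Take $\lambda=1/(128\kappa)$. Applying $-\frac12\log(1-2x)\le x+2x^2$, valid for $|x|\le\frac14$, to the eigenvalues of $\lambda B$ gives

$$\log\mathbb E\exp(\lambda Q_{\gamma,\mathcal I})\le\lambda\operatorname{tr}B+2\lambda^2\|B\|_F^2\le2\lambda\sum_j\gamma_j\Gamma_j .$$

By Jensen's inequality and (12), the last term of (11) is at most $4\Theta(p)/\lambda=512\kappa\Theta(p)$. □

Lemma 2 yields a lower bound for every method whose output lies in $\mathcal V_p$.

**Theorem 3** *Let $A=\sum_{j=1}^{r}\alpha_ju_jv_j^T$ be a singular value decomposition of a nonrandom matrix of rank $r$ with $n$ columns. Let $b$ and $z\in\mathbb R^n$ be centered and jointly Gaussian, with $d_j^2=\mathbb E(u_j^Tb)^2>0$. Put*

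$$\beta_j=u_j^Tb/d_j,\qquad\kappa=\|\operatorname{Cov}\beta\|,\qquad z^\circ=\sum_{j=1}^r\mathbb E(\beta_j\,v_j^Tz)\,\beta_jv_j,\qquad S=\operatorname{Cov}(z-z^\circ).$$

*Then, for $1\le p<r$,*

$$\mathbb E\operatorname{dist}(z,\mathcal V_p)^2\ \ge\ \operatorname{tr}S-522\,\kappa\,\|S\|\,\Theta(p+1).$$

*Proof* We may assume $S\ne0$. Let $W\subset\mathbb R^r$ be spanned by $(\mathbb E(\beta_jv_j^Tz))_j$ and the vectors $(d_j\alpha_j^{2i-1})_j$, $1\le i\le p$. The space $\mathcal U=\{\sum_jg_j\beta_jv_j:g\in W\}$ contains $\mathcal V_p$ and $z^\circ$. Hence

$$\operatorname{dist}(z,\mathcal V_p)^2\ge\|z-z^\circ\|^2-\|P_{\mathcal U}(z-z^\circ)\|^2,$$

where $P_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$. Apply Lemma 2 in $\mathbb R^r$ with $y_j=\|S\|^{-1/2}v_j^T(z-z^\circ)$. The definition of $z^\circ$ gives $\Gamma_j=0$ for all $j$, so $\Delta=0$. □

The vector $z^\circ$ is the best mean-square approximation of $z$ by a filtered singular value expansion with nonrandom filter factors, and $\operatorname{tr}S$ is its error. One may take for $z$ the solution $x^\dagger$, or an iterate (2) with $x^{(0)}=0$ and fixed parameters. If $\kappa$ is bounded and $\operatorname{tr}S/\|S\|$ is of order $n$, then halving this error requires $p$ to be of order $n$. No higher order can hold in general, since $\mathcal V_n=\mathbb R^n$ almost surely when $A$ has $n$ distinct positive singular values. We have not tried to optimize the constant.

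From now on we assume (A1)–(A3) and either (R1) or (R2). Call a symbol $s$ *balanced* if $\langle s\rangle=0$ and, in regime (R2), $s$ depends on $\xi$ only through $a$. The next lemma controls the term $\Delta$ of Lemma 2. We write $\operatorname{TV}$ for total variation.

**Lemma 4** *Let $X_N\sim s$ with $s$ balanced. If $\psi_N:[0,\Lambda]\to[-3,3]$ and $\operatorname{TV}(\psi_N)\le12p$, then $n^{-1}\operatorname{tr}(\psi_N(A)X_N)\to0$.*

*Proof* Write $\psi=\psi_N$ and $A^\circ=C_N(a)$. Fix $\varepsilon>0$, let $s'$ and $X_N'$ be the finite sums in (8), and put $w(\xi)=\int s'(t,\xi)\,dt$. In the Fourier basis, every diagonal entry of $D_N(u)$ equals the mean of $u$ over the grid. Thus, for large $N$,

$$n^{-1}\operatorname{tr}(\psi(A^\circ)X_N')=n^{-1}\sum_j\psi(a(\theta_j))\,w(\theta_j).\tag{13}$$

Replacing $X_N'$ by $X_N$ changes the left-hand side by at most $3\varepsilon+o(1)$.

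In regime (R2), we have $A=A^\circ$ and $\int s\,dt=\langle s\rangle=0$. Therefore $\int|w|\le\varepsilon$, and (13) has modulus at most $3\varepsilon+o(1)$. This proves the lemma in that regime.

Assume (R1). We claim that uniformly bounded functions $\chi_N$ with $\operatorname{TV}(\chi_N)=o(N)$ satisfy

$$n^{-1}\sum_j\chi_N(a(\theta_j))\,w(\theta_j)-\int\chi_N(a)\,w\ \to\ 0\tag{14}$$

for every continuous $w$. Indeed, $a$ varies by at most $\eta=O(1/N)$ on a grid cell. Let $v_N(x)$ be the smaller of $2\sup|\chi_N|$ and the variation of $\chi_N$ on $[x-\eta,x+\eta]\cap[0,\Lambda]$. The modulus of (14) is at most $\|w\|_\infty\int v_N\,d\nu+o(1)$. The $v_N$ are uniformly bounded, and $\int_0^\Lambda v_N\,dx\le2\eta\operatorname{TV}(\chi_N)\to0$. Absolute continuity of $\nu$ now gives (14).

It follows that (13) equals $\int\psi(a)(s'-s)+o(1)$, which has modulus at most $3\varepsilon+o(1)$. This proves the assertion with $A^\circ$ in place of $A$.

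It remains to show that $|\psi(A)-\psi(A^\circ)|_N\to0$. Choose integers $k=k_N$ with $p/k\to0$ and $k/N\to0$. Convolve $\vartheta\mapsto\psi(\Lambda|\cos\vartheta|)$ with a Jackson kernel. This is an even nonnegative trigonometric polynomial of degree at most $2k$, with unit mass and first absolute moment $O(1/k)$. The result is $\tilde\psi(\Lambda\cos\vartheta)$ for an even polynomial $\tilde\psi$ of degree at most $2k$. On $[0,\Lambda]$,

$$|\tilde\psi|\le3,\qquad\operatorname{TV}(\tilde\psi)\le12p,\qquad\int_0^\Lambda|\psi-\tilde\psi|\,dx=O(p/k).$$

The function $\chi=(\psi-\tilde\psi)^2$ is bounded by $36$, has variation $O(p)$, and satisfies $\int\chi\,d\nu\to0$. By (14), $\operatorname{tr}\chi(A^\circ)=o(n)$.

Let $\varrho=O(N^{d-1})$ be the rank in (9). Eigenvalue interlacing, applied once for each rank-one term of $A^2-(A^\circ)^2$, gives

$$|\operatorname{tr}\chi(A)-\operatorname{tr}\chi(A^\circ)|\le\varrho\operatorname{TV}(\chi)=o(n).$$

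Hence both $|(\psi-\tilde\psi)(A)|_N$ and $|(\psi-\tilde\psi)(A^\circ)|_N$ tend to zero. Finally, $\tilde\psi$ has degree at most $k$ in the squared variable, so $\tilde\psi(A)-\tilde\psi(A^\circ)$ has rank at most $k\varrho=o(n)$. Its norm is at most $6$, and the proof is complete. □

The two lemmas combine to show which vectors the subspace misses and which it contains.

**Proposition 5** *(a) Let $y_N$ and $b$ be centered and jointly Gaussian. Suppose that $\|\operatorname{Cov}y_N\|$ is bounded and that $\mathbb E\,y_Nb^T$ has a balanced symbol. Then $\mathbb E\|P_py_N\|^2=o(n)$.*

*(b) For each bounded real Borel function $f$, there are real matrices $X_N\sim f(a)$ such that $X_Nb\in\mathcal V_p$ for every $b$.*

*Proof* The space $\mathcal V_p$ consists of the vectors $g(A)b$ with $g$ an odd polynomial of degree less than $2p$.

(a) Scale $y_N$ so that $\|\operatorname{Cov}y_N\|\le1$. Apply Lemma 2 in an orthonormal eigenbasis of $A$, with $\beta=b/\sigma$ and $\kappa=\sup_N\|\Sigma_N\|/\sigma^2$. Take for $W$ the vectors of values of the polynomials $g$ at the eigenvalues. Then

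$$\Delta=\sigma^{-1}\sup_g\operatorname{tr}\big([g](A)\,\mathbb E\,y_Nb^T\big).$$

The derivative $g'$ is even and has degree at most $2p-2$. Thus $[0,\Lambda]$ splits into at most $p$ intervals on which $g$ is monotone, and $[g]$ has variation at most $12$ on each. Lemma 4, applied to nearly maximizing polynomials, gives $\Delta=o(n)$. Moreover, $\Theta(p)=o(n)$ because $p=o(n)$.

(b) Since $\nu(\{0\})=0$, the function $f$ is an $L^2(\nu)$ limit of uniformly bounded continuous functions that vanish at zero. Hence there are odd polynomials $g_i$, uniformly bounded on $[0,\Lambda]$, with $\|g_i-f\|_{L^2(\nu)}\le1/i$. By Lemma 1, $\lim_N|g_i(A)-g_l(A)|_N\le2/l$ for $l\le i$.

Let $i(N)\to\infty$ so slowly that, for large $N$, we have $\deg g_{i(N)}<2p$ and $|g_{i(N)}(A)-g_l(A)|_N\le3/l$ for all $l\le i(N)$. Since $g_l(A)\sim g_l(a)$ for each $l$, the matrices $X_N=g_{i(N)}(A)$ satisfy (8) with $s=f(a)$. For the finitely many remaining $N$, take $X_N=0$. □

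We now describe the limit. For random vectors $x_N$, write $x_N\simeq f$ if there are real matrices $X_N\sim f$ with $\|x_N-X_Nb\|=o_P(\sqrt n)$, where $o_P$ refers to convergence in probability. This relation respects linear combinations and multiplication by real matrices with symbols. The quadratic form $\|X_Nb\|^2$ has mean $\operatorname{tr}(X_N\Sigma_NX_N^T)$ and variance $O(n)$. Therefore

$$x_N\simeq f\quad\Longrightarrow\quad n^{-1}\|x_N\|^2\to\int|f|^2\varphi\quad\text{in probability}.\tag{15}$$

Let $\bar\tau_k$ be the solution of (7) with $\bar\tau_0=\sigma^{-1}(\int\varphi)^{1/2}$. For $s\in\{\ell,\ell_\flat\}$, define

$$R_k[s]=\prod_{j<k}\frac{\mu_j[s]\,s}{a^2+\mu_j[s]\,s},\qquad f_k[s]=\frac{1-R_k[s]}{a}=\sum_{j<k}\frac{aR_j[s]}{a^2+\mu_j[s]\,s}.$$

The positive numbers $\mu_k[s]$ are determined successively by

$$\int R_{k+1}[s]^2\varphi=\sigma^2\bar\tau_{k+1}^2.\tag{16}$$

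They exist and are unique, since the left-hand side increases continuously and strictly from $0$ to $\sigma^2\bar\tau_k^2$ as $\mu_k[s]$ runs through $(0,\infty)$. The functions $f_k[s]$ are bounded because $a^2+s\ge\omega$.

**Theorem 6** *Assume (A1)–(A3), and let $p\to\infty$ in regime (R1) or (R2). Fix $k\ge1$. With probability tending to one, the first $k$ steps of PIT are well defined. Its parameters and iterates satisfy*

$$\mu_j\to\mu_j[\ell_\flat]\ \text{ in probability for }j<k,\qquad x^{(k)}\simeq f_k[\ell_\flat].$$

*The same statements hold for the unprojected iteration with $\ell$ in place of $\ell_\flat$.*

*Proof* Write $R_k$ and $f_k$ for $R_k[\ell_\flat]$ and $f_k[\ell_\flat]$. Both are functions of $a$. We use induction, starting from $x^{(0)}=0=f_0$. Suppose that $x^{(k)}\simeq f_k$. Then $r^{(k)}\simeq R_k$, and $\tau_k\to\bar\tau_k$ by (15).

First fix $\mu>0$ and put

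$$H_\mu=\frac{aR_k}{a^2+\mu\ell_\flat}.$$

Proposition 5(b) provides $\tilde h\in\mathcal V_p$ with $\tilde h\simeq H_\mu$. Let $K_\mu$ be the compression of $A^2+\mu M$ to $\mathcal V_p$. By (A2), $K_\mu\succeq\min\{1,\mu\}\,\omega I$. The normal equations for (5) give

$$K_\mu\big(h^{(k)}(\mu)-\tilde h\big)=P_p\,v,\qquad v=Ar^{(k)}-(A^2+\mu M)\tilde h.$$

Here

$$v\simeq aR_k-(a^2+\mu\ell)H_\mu=\mu(\ell_\flat-\ell)H_\mu .$$

Thus $v=Y_Nb+o_P(\sqrt n)$, where $\mathbb E\,Y_Nbb^T\sim\mu H_\mu(\ell_\flat-\ell)\varphi$. This symbol is balanced, because $H_\mu$ is a function of $a$ and, by (4),

$$\langle(\ell_\flat-\ell)\varphi\rangle=\ell_\flat\langle\varphi\rangle-\langle\ell\varphi\rangle=0 .$$

Proposition 5(a) yields $\|P_pv\|=o_P(\sqrt n)$. We conclude that

$$h^{(k)}(\mu)\simeq H_\mu\qquad\text{for each fixed }\mu>0.\tag{17}$$

We next locate the parameter. By (15) and (17),

$$n^{-1}\|r^{(k)}-Ah^{(k)}(\mu)\|^2\to\int\Big(\frac{\mu\ell_\flat R_k}{a^2+\mu\ell_\flat}\Big)^2\varphi,\qquad n^{-1}q_k^2\|r^{(k)}\|^2\to\sigma^2\bar\tau_{k+1}^2 .$$

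The squared residual norm of (5) is a continuous, nondecreasing rational function of $\mu$, and its limit is strictly increasing. Let $\bar\mu=\mu_k[\ell_\flat]$ and $0<\varepsilon<\bar\mu$. With probability tending to one, the residual norm is below the target in (6) at $\bar\mu-\varepsilon$ and above it at $\bar\mu+\varepsilon$. On this event, (6) has a unique solution, which lies between these values. Hence $\mu_k\to\bar\mu$ in probability.

Finally,

$$h^{(k)}(\mu_k)-h^{(k)}(\bar\mu)=(\bar\mu-\mu_k)K_{\mu_k}^{-1}P_pMh^{(k)}(\bar\mu)=o_P(\sqrt n).$$

Thus $x^{(k+1)}\simeq f_k+H_{\bar\mu}=f_{k+1}$, which completes the induction.

For the unprojected iteration, Lemma 1(c) gives $(A^2+\mu M)^{-1}\sim(a^2+\mu\ell)^{-1}$. This yields (17) directly, with $\ell$ in place of $\ell_\flat$. The rest of the argument is unchanged. □

The symbol $\ell_\flat$ belongs to an actual regularization matrix. Take polynomials in $A$, say $X_N\sim\ell_\flat$, as in Proposition 5(b). Define $L_\flat$ as the square root of $\max\{X_N,\,\omega I-A^2,\,0\}$, with the maximum taken eigenvalue by eigenvalue. By Lemma 1, $L_\flat$ satisfies (A2) with symbol $\ell_\flat$. We can now answer the question of the introduction.

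**Corollary 7** *Under the assumptions of Theorem 6, let $x^*$ be the output of PIT. Let $x_L^*$ and $x_\flat^*$ be the outputs of the unprojected iteration with $L$ and $L_\flat$, respectively. Then*

$$\|x^*-x^*_\flat\|=o_P(\sqrt n).$$

*If $\ell$ is a.e. a function of $a$, then also $\|x^*-x_L^*\|=o_P(\sqrt n)$. Otherwise, there is an $\varepsilon>0$ such that $\|x^*-x_L^*\|\ge\varepsilon\|x_L^*\|$ with probability tending to one.*

*Proof* With probability tending to one, the three iterations have the same stopping index by (7), and this index lies in a fixed set $\{1,\dots,K\}$. It therefore suffices to compare the iterates for a fixed $k\ge1$. The first two assertions follow from Theorem 6 and (15).

For the third, the squared distance between the projected and unprojected iterates, divided by $n$, converges to

$$\int\big(f_k[\ell_\flat]-f_k[\ell]\big)^2\varphi .$$

If this integral vanishes, then $R_k[\ell]=R_k[\ell_\flat]$ is a function of $a$. For fixed $a>0$ and fixed parameters, the product defining $R_k[\ell]$ is strictly increasing in $\ell$. Hence $\ell$ is a function of $a$. In all other cases the integral is positive, while the squared norm of the unprojected iterate, divided by $n$, has a finite limit. □

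The limit of PIT is the same for all sequences $p_N$ in the regime. A test that compares the outputs for $p$ and $2p$ will therefore report convergence even when $x^*$ is far from $x^*_L$. Ill-conditioning is not the cause, since $A^TA+\mu L^TL$ has a bounded condition number for each fixed $\mu$.

Our last result measures the loss of accuracy. Put $c_\flat=\langle c\rangle$ and

$$\mathcal E(s)=\int\frac{\sigma^2s}{a^2s+\sigma^2}.$$

The posterior mean $\hat x=GA^T\Sigma^{-1}b$ is the general-form Tikhonov solution with $L^TL=G^{-1}$ and $\mu=\sigma^2$ when $G$ is invertible.

**Theorem 8** *Under the assumptions of Theorem 6,*

$$n^{-1}\,\mathbb E\operatorname{dist}(x^\dagger,\mathcal V_p)^2\to\mathcal E(c_\flat),\qquad n^{-1}\,\mathbb E\|\hat x-x^\dagger\|^2\to\mathcal E(c).$$

*Moreover, $\mathcal E(c_\flat)\ge\mathcal E(c)$, with equality if and only if $c$ is a.e. a function of $a$.*

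*Proof* Let $f=ac_\flat/(a^2c_\flat+\sigma^2)$. If $X_N\sim\tilde f$, where $X_N$ is real and $\tilde f$ is a real function of $a$, then Lemma 1 gives

$$n^{-1}\mathbb E\|X_Nb-x^\dagger\|^2\to\int\big((1-a\tilde f)^2c+\sigma^2\tilde f^2\big)=\mathcal E(c_\flat)+\int(\tilde f-f)^2\varphi .\tag{18}$$

Choose $X_N\sim f$ with $X_Nb\in\mathcal V_p$, and put $y_N=x^\dagger-X_Nb$. Then

$$\operatorname{dist}(x^\dagger,\mathcal V_p)^2=\|y_N\|^2-\|P_py_N\|^2 .$$

The symbol $ac-f\varphi$ of $\mathbb E\,y_Nb^T$ is balanced. Proposition 5(a) and (18) give the first limit.

The covariance of $\hat x-x^\dagger$ is $G-GA^T\Sigma^{-1}AG\sim\sigma^2c/\varphi$, which gives the second limit. The final assertion is Jensen's inequality for $\langle\cdot\rangle$, since the integrand of $\mathcal E$ is strictly concave in $s\ge0$ when $a>0$. □

The first limit bounds the error of every method with output in $\mathcal V_p$. This includes methods that use a nonquadratic penalty or choose $L$ with knowledge of $x^\dagger$.

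## 4 Worked examples

The examples below are analytic. They use periodic boundary conditions, and we assume (A3) throughout.

**Example 1 - anisotropic blur and the Laplacian** Let $d=2$, and let the PSF be the binomial analogue of a Gaussian,

$$\hat a(\xi)=\cos^{2k_1}(\xi_1/2)\cos^{2k_2}(\xi_2/2),$$

with positive integers $k_1,k_2$. Let $L$ be the five-point Laplacian. Then (A1) and (A2) hold. In the variables $z_i=-\log\cos^2(\xi_i/2)$,

$$a=\exp(-k_1z_1-k_2z_2),\qquad\ell=16\big(2-\exp(-z_1)-\exp(-z_2)\big)^2 .$$

The gradients of these functions are linearly independent off a line, so $\ell$ is not a.e. a function of $a$. By Corollary 7, PIT stays at a positive relative distance from the unprojected solution for $1\ll p\ll N$. This happens although $A$ and $L$ commute.

**Example 2 - sharpness of the range (R1)** Let $d$ be arbitrary and $\hat a(\xi)=\alpha+\cos\xi_1$, with $\alpha\in(0,1)$ transcendental. Let $L$ be the first difference in the first coordinate, so that $\ell=2-2\cos\xi_1$. Again (A1) and (A2) hold. Every value of $a$ in $(0,1-\alpha)$ is taken at two different values of $\cos\xi_1$. Hence $\ell$ is not a.e. a function of $a$, and PIT does not approximate the unprojected iteration in regime (R1).

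On the other hand, the numbers $(\alpha+\cos(2\pi j/N))^2$, $0\le j\le N/2$, are distinct, because the cosines are algebraic. Every circulant matrix whose symbol is a function of $\cos\xi_1$ is therefore a polynomial in $A^TA$ of degree at most $\lfloor N/2\rfloor$. For $p=\lfloor N/2\rfloor+1$, all unprojected corrections lie in $\mathcal V_p$, and the two iterations coincide. Thus PIT first settles at the averaged solution and later moves to the general-form solution. The condition $p=o(N)$ cannot be replaced by $p=O(N)$.

**Example 3 - spatial weights** Take any PSF allowed by (A1). Let $c=c(t)$ be continuous, positive, and nonconstant, and put $G=D_N(c)$ and $L=D_N(c^{-1/2})$. The regularization matrix then encodes the exact distribution of the image, and (R2) applies. Let $\bar c$ and $\underline c<\bar c$ be the arithmetic and harmonic means of $c$. We obtain

$$c_\flat=\bar c,\qquad\ell_\flat=\frac{a^2+\sigma^2/\underline c}{a^2\bar c+\sigma^2}.$$

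For all $1\ll p\ll n$, the limit of PIT retains only these two means of the weights. The spatial penalty has become a frequency penalty.

By (17), one projected Tikhonov step with $L=I$ and $\mu=\sigma^2/\bar c$ has the limiting filter $f$ of Theorem 8. It therefore attains the smallest limiting error in $\mathcal V_p$, namely $\mathcal E(\bar c)$. No iterate of PIT with the exact $L$ does so. By (18), this would require

$$\prod_{j<k}\Big(1+\frac{a^2(a^2\bar c+\sigma^2)}{\mu_j[\ell_\flat]\,(a^2+\sigma^2/\underline c)}\Big)=1+\frac{a^2\bar c}{\sigma^2}$$

for $\nu$-almost all $a$, and hence as an identity between rational functions of $a^2$. For $k\ge1$, the left-hand side has a pole at $a^2=-\sigma^2/\underline c$, and the right-hand side has none.

Without projection, one step with the same $L$ and $\mu=\sigma^2$ gives the error $\mathcal E(c)$. Since $\int\sigma^2/(a^2s+\sigma^2)\,d\xi\to0$ as $s\to\infty$, this error tends to zero when the mass of $c$ concentrates on small sets with $\bar c$ fixed. The loss factor $\mathcal E(\bar c)/\mathcal E(c)$ due to the projection can thus be arbitrarily large.

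## 5 Conclusion

For Gaussian data, a Golub–Kahan subspace of moderate dimension offers little beyond fixed spectral filters. In the deblurring model (A1)–(A3), and in regimes (R1) and (R2), this determines what PIT computes. It carries out iterated Tikhonov regularization with the averaged penalty (4). The averaging is harmless when the symbol of $L^TL$ is a function of the symbol of $A^TA$. Otherwise, approximating the general-form solution requires a dimension outside these regimes or a different subspace, such as those in [9–11]. The limit theorem does not cover the Arnoldi version of PIT, tomography matrices, or deterministic images.

## References

1. Hanke, M., Groetsch, C.W.: Nonstationary iterated Tikhonov regularization. J. Optim. Theory Appl. **98**, 37–53 (1998)
2. Buccini, A., Donatelli, M., Reichel, L.: Iterated Tikhonov regularization with a general penalty term. Numer. Linear Algebra Appl. **24**, e2089 (2017)
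3. Buccini, A., Gazzola, S., Onisk, L., Pasha, M., Reichel, L.: Projected iterated Tikhonov in general form with adaptive choice of the regularization parameter. Numer. Algorithms **100**, 1617–1637 (2025)
4. Donatelli, M., Hanke, M.: Fast nonstationary preconditioned iterative methods for ill-posed problems, with application to image deblurring. Inverse Problems **29**, 095008 (2013)
5. Hochstenbach, M.E., Reichel, L.: An iterative method for Tikhonov regularization with a general linear regularization operator. J. Integral Equations Appl. **22**, 463–480 (2010)
6. Huang, G., Reichel, L., Yin, F.: On the choice of subspace for large-scale Tikhonov regularization problems in general form. Numer. Algorithms **81**, 33–55 (2019)
7. Bianchi, D., Donatelli, M., Furchì, D., Reichel, L.: The iterated Golub-Kahan-Tikhonov method. arXiv:2507.12307 (2025)
8. Gerth, D., Soodhalter, K.M.: Hybrid CG-Tikhonov is a filtration of the CG Lanczos vectors. arXiv:2505.24056 (2025)
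9. Kilmer, M.E., Hansen, P.C., Español, M.I.: A projection-based approach to general-form Tikhonov regularization. SIAM J. Sci. Comput. **29**, 315–330 (2007)
10. Reichel, L., Sgallari, F., Ye, Q.: Tikhonov regularization based on generalized Krylov subspace methods. Appl. Numer. Math. **62**, 1215–1228 (2012)
11. Li, H.: A preconditioned Krylov subspace method for linear inverse problems with general-form Tikhonov regularization. arXiv:2308.06577 (2023)
12. Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
13. Lu, T., Goodhill, G.J., Hu, H.: Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122 (2026)
14. Györfi, L., Kohler, M., Krzyżak, A., Walk, H.: A Distribution-Free Theory of Nonparametric Regression. Springer, New York (2002)
15. Liang, T., Rakhlin, A., Sridharan, K.: Learning with square loss: localization through offset Rademacher complexity. Proc. Mach. Learn. Res. **40**, 1260–1285 (2015)
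16. Garoni, C., Serra-Capizzano, S.: Generalized Locally Toeplitz Sequences: Theory and Applications, vol. II. Springer, Cham (2018)
17. Chan, T.F.: An optimal circulant preconditioner for Toeplitz systems. SIAM J. Sci. Stat. Comput. **9**, 766–771 (1988)
18. Paquette, E., Trogdon, T.: Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. Comm. Pure Appl. Math. **76**, 1085–1136 (2023)
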